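# Generalized Linear Bandits without Exponential Burn-in via Self-Imposed Safety Constraints

Claude

*Autonomous unpublished manuscript*

## Abstract

Regret bounds for logistic bandits contain a burn-in term that grows exponentially with the norm $S$ of the unknown parameter, and this term has been removed only for special action sets. We determine the burn-in for convex action sets, which may change adversarially. Given any baseline policy whose success probability is within a factor $\rho$ of the optimum, our algorithm has regret $\widetilde{\mathcal O}(d\sqrt{\nu T}+\rho d^2)$, where $\nu$ bounds the reward variance at the optimum and $S$ enters only through logarithms. Both terms are optimal, and $\rho\le2$ when the action sets contain the origin. It follows that, for every family of convex action sets and every parameter set, the burn-in is the cost of obtaining a single success, up to a factor $\widetilde{\mathcal O}(d^2)$. The algorithm borrows from safe linear Thompson Sampling the idea of shrinking an action according to its own uncertainty. Some such step is necessary: on convex sets that contain the origin, every algorithm that plays only extreme points can suffer exponential regret.

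## 1 Introduction

In many sequential decision problems, the learner sees only whether her action succeeded. Such feedback can be very uneven. An action that almost always fails is costly, and it also reveals almost nothing about how to improve. A learner who explores boldly may therefore see nothing but failures for a very long time.

The standard model for these problems is the generalized linear bandit, and in particular the logistic bandit. Let $d$ be the dimension, $S$ a bound on the norm of the parameter, and $1/\kappa$ the smallest reward variance of an action. The constant $\kappa$ can be of order $e^S$. It multiplies $\sqrt T$ in the bound of Filippi et al. (2010). Later work (Faury et al., 2020; Abeille et al., 2021; Lee et al., 2024) reached

$$\widetilde{\mathcal O}\big(d\sqrt{\nu T}+\kappa d^2\big),\tag{1}$$

where $\nu$ is the reward variance at the optimal action. The second term, called the *burn-in*, makes (1) vacuous until $T$ is exponentially large. Abeille et al. (2021) removed $\kappa$ for the Euclidean ball and for sets with few bad actions, while Dong et al. (2019) showed that this is impossible for arbitrary sets. To our knowledge, it has remained open what governs the burn-in in between, even for convex sets that contain the origin. We answer this question for convex action sets. The model is stated first, followed by a summary of the results.

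### 1.1 Generalized Linear Bandit Model

**Reward function.** At round $t$ the learner receives a convex compact set $\mathcal D_t\subset\mathbb R^d$ and plays $x_t\in\mathcal D_t$. She observes $r_t\in\{0,1\}$, whose conditional mean is
$$p_t=\mu(x_t^\top\theta_\star).$$
The link $\mu$ is known and $\theta_\star$ is unknown. The logistic link is $\sigma(z)=1/(1+e^{-z})$.

**Baseline policy.** The learner can sample from a distribution $\pi_t$ on $\mathcal D_t$. It may be a policy already in use, or one that she picks herself. Both $\mathcal D_t$ and $\pi_t$ may depend on the past. Let $x_t^\star$ maximize $x^\top\theta_\star$ over $\mathcal D_t$, and define
$$p_t^\star=\mu(x_t^{\star\top}\theta_\star),\qquad v_t^\star=p_t^\star(1-p_t^\star),\qquad \rho_t=\frac{p_t^\star}{\mathbb E_{b\sim\pi_t}\,\mu(b^\top\theta_\star)}\ge1 .$$
None of these quantities is known to the learner. Having a baseline is no restriction, since *every* choice of $\pi_t$ gives $\rho_t\le\kappa$. For the logistic link and $0\in\mathcal D_t$, the point mass at the origin gives $\rho_t\le2$.

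**Regret.** We measure performance by the pseudo-regret $R(T)=\sum_{t=1}^T(p_t^\star-p_t)$.

**Learning goal.** We want to keep the leading term of (1), make the burn-in as small as possible, and depend on $S$ only logarithmically.

### 1.2 Contributions

For the logistic link, with $v_t^\star\le\nu$ and $\rho_t\le\rho$ in all rounds, our results are as follows.

- We give an algorithm with regret $\widetilde{\mathcal O}(d\sqrt{\nu T}+\rho d^2)$. Its Thompson Sampling (TS) version uses logarithmically many linear optimizations per round and has regret $\widetilde{\mathcal O}(d^{3/2}\sqrt{\nu T}+\rho d^3)$ (Theorem 3.1).
- We prove a lower bound of order $\min\{T,\,d\sqrt{\nu T}+\rho d^2\}$ whenever $d$ and $S$ exceed a constant multiple of $\log(\rho/\nu)$ (Theorem 4.1).
- For every family of convex action sets and every parameter set, we characterize the burn-in up to a factor $\widetilde{\mathcal O}(d^2)$ by an explicit one-round quantity, the cost of a first success (Theorem 4.2).
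- We show that algorithms restricted to extreme points, such as the usual upper confidence bound (UCB) and TS rules, have exponential burn-in even when $\rho=2$ (Proposition 4.3).

### 1.3 Related Work

**Safety -** Our starting point is the work of Moradipari et al. (2019) on linear bandits with an unknown linear constraint. They scale the optimal action toward a known safe point by a factor $\alpha$ for which $1/\alpha-1$ is proportional to the confidence width of that action. The scaled action is certifiably safe, and the width cancels from their analysis, so no bound on the least eigenvalue of the Gram matrix is needed. Hutchinson et al. (2024) and Gangrade and Saligrama (2025) apply such a scaling to the played action. Our problem has no constraint. We impose one on ourselves, and use the scaling both to choose actions and to estimate $\theta_\star$.

**Generalized linear bandits -** Lee et al. (2024) obtain (1) without polynomial factors of $S$. Efficient estimators are given by Faury et al. (2022) and Zhang et al. (2025). All three retain $\kappa$. The $\kappa$-free bounds of Abeille et al. (2021) concern a fixed action set and are polynomial in $S$. Bounds with at most logarithmic dependence on $S$ are known for the *Bayesian* regret of TS. They depend on the number of actions (Neu et al., 2022), or on how well actions and parameters align (Dong et al., 2019; Gouverneur et al., 2024).

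Rajaraman et al. (2024) study the burn-in of ridge bandits on the ball with Gaussian noise and show that UCB is suboptimal there. Liu et al. (2026) use informative suboptimal actions for simple regret in logistic bandits. Our first-success quantity resembles the maximin volume of Hanneke and Wang (2025), which measures the chance of drawing a near-optimal action.

**Online estimation -** Our estimator is a version of the online Newton step (Hazan et al., 2007), which Jun et al. (2017) used to build confidence sets for generalized linear bandits. Down-weighting uncertain observations is also used for robustness to corruption (He et al., 2022).

## 2 Exploration with Shrunk Actions

At each round, the algorithm first finds an optimistic action $y_t$. If the log-odds of $y_t$ are known to within a constant, it plays $y_t$. Otherwise it treats $y_t$ as unsafe. It then selects an *anchor* $b_t$ and moves from $b_t$ toward $y_t$ by a step that is certified to lose at most one unit of log-odds. Algorithm 1 lists the steps, and the quantities in it are defined below.

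> **Algorithm 1: Shrunk-UCB and Shrunk-TS**
>
> **Input:** $\delta,T,S,M$. Set $V_1=S^{-2}I$ and $\hat\theta_1=0$.
>
> **For** $t=1,\dots,T$:
>
> 1. Form the candidate set $\mathcal P_t$ (Definition 2.1). Let $w_t(x)=M\gamma\|x\|_{V_t^{-1}}$.
> 2. Compute $(y_t,\tilde\theta_t)\in\arg\max_{x\in\mathcal D_t,\,\theta\in\mathcal P_t}x^\top\theta$.
> 3. If $w_t(y_t)\le1/2$ (a *narrow* round), play $x_t=y_t$.
> 4. Otherwise (a *wide* round):
>    - Compute $\hat x_t\in\arg\max_{x\in\mathcal D_t}x^\top\hat\theta_t$.
>    - If $\mu(\hat x_t^\top\hat\theta_t)>1/2$, set $b_t=\hat x_t$. Otherwise draw $b_t\sim\pi_t$.
>    - If $w_t(b_t)\ge1/2$, set $\alpha_t=0$. Otherwise set $\alpha_t=\min\{1,\,1/w_t(y_t-b_t)\}$.
>    - Play $x_t=b_t+\alpha_t(y_t-b_t)$.
> 5. Observe $r_t$ and update $V_t$ and $\hat\theta_t$ by (2).

### 2.1 Model assumptions

**Notation.** We write $\|x\|$ for the Euclidean norm, $\|x\|_V=\sqrt{x^\top Vx}$, and $v(z)=\mu(z)(1-\mu(z))$. The symbol $\widetilde{\mathcal O}$ hides powers of $\log(dST/\delta)$. The $\sigma$-field $\mathcal G_t$ is generated by the first $t-1$ rounds together with $\mathcal D_t,\pi_t,\mathcal P_t$. Adding the anchor and $x_t$ gives $\mathcal F_t$.

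**Assumption 1.** We have $\mathbb P(r_t=1\mid\mathcal F_t)=\mu(x_t^\top\theta_\star)$. For a known $M\ge1$, the log-odds function $\psi=\log\frac{\mu}{1-\mu}$ satisfies
$$z'-z\le\psi(z')-\psi(z)\le M(z'-z)\qquad\text{for all }z\le z'.$$

**Assumption 2.** We have $\|\theta_\star\|\le S$ for a known $S\ge1$.

**Assumption 3.** Each $\mathcal D_t$ is a nonempty convex compact subset of the unit ball.

The logistic link has $M=1$. For the probit link, one can continue $\psi$ linearly where $\min\{\mu,1-\mu\}<T^{-2}$. This changes each success probability by at most $T^{-2}$ and gives $M=\mathcal O(\sqrt{\log T})$.

### 2.2 Algorithm description and discussion

For $\delta\in(0,1]$, put
$$\Gamma=d\log(1+S^2T)+\log(4/\delta),\qquad\beta=5\sqrt\Gamma .$$
Let $\hat p_t=\mu(x_t^\top\hat\theta_t)$ be the predicted success probability. The update is
$$g_t=\frac{(r_t-\hat p_t)\,x_t}{1+\beta\|x_t\|_{V_t^{-1}}},\qquad V_{t+1}=V_t+g_tg_t^\top,\qquad\hat\theta_{t+1}=\hat\theta_t+2V_{t+1}^{-1}g_t.\tag{2}$$
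The factor $(1+\beta\|x_t\|_{V_t^{-1}})^{-1}$ has the form of the scaling in Moradipari et al. (2019). Here it keeps $|g_t^\top(\theta_\star-\hat\theta_t)|$ below one, however large $S$ is. No projection or warm-up is needed.

For a radius $\gamma\ge\beta$, define the *information* of round $t$ as
$$I_t=\mathbb E\big[(r_t-\hat p_t)^2\min\{1,w_t(x_t)^2\}\,\big|\,\mathcal G_t\big].$$

**Theorem 2.1.** *Under Assumptions 1–3, for any rule that selects the actions, the following hold with probability at least $1-\delta/2$:*

*(a) $\|\theta_\star-\hat\theta_t\|_{V_t}\le\beta$ for all $t\le T$;*

*(b) $\sum_{t=1}^TI_t\le16M^2\gamma^2\Gamma$.*

The proof is in Appendix B.

#### 2.2.1 Background: optimistic candidates

We obtain optimism either from the whole confidence ellipsoid or from random perturbations of $\hat\theta_t$, as in Abeille and Lazaric (2017). In the second case we draw enough perturbations to be optimistic in every round.

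**Definition 2.1.** The candidate set $\mathcal P_t$ and the radius $\gamma$ are chosen in one of two ways.

*Shrunk-UCB:* $\mathcal P_t=\{\theta:\|\theta-\hat\theta_t\|_{V_t}\le\beta\}$ and $\gamma=2\beta$.

*Shrunk-TS:* $\mathcal P_t=\{\hat\theta_t+\beta V_t^{-1/2}\eta_{t,j}:j\le J\}$, where the $\eta_{t,j}\sim\mathcal N(0,I)$ are independent and
$$J=\lceil7\log(4T/\delta)\rceil,\qquad\gamma=\beta\big(1+\sqrt d+\sqrt{2\log(4JT/\delta)}\big).$$

A round of Shrunk-TS needs at most $J+1$ linear optimizations over $\mathcal D_t$ and one sample from $\pi_t$. With a Cholesky factor of $V_t$, the remaining work takes $\mathcal O(Jd^2)$ operations.

#### 2.2.2 Addressing challenges in the saturated regime

By Theorem 2.1(b), it suffices to bound the regret of each round in terms of its information. This fails for the optimistic action itself. Both $p_t$ and $\hat p_t$ may be exponentially small at $y_t$, and then the round has large regret and almost no information. Two questions arise.

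*(i)* How can the learner play an uncertain action without losing her chance of success?

*(ii)* From which action should she start?

**Shrinking -** The step from $b_t$ toward $y_t$ improves the reward under $\tilde\theta_t$ and has width at most one. It therefore costs at most one unit of log-odds under both $\theta_\star$ and $\hat\theta_t$. This is our self-imposed safety constraint. The step is still long enough for $x_t$ to have width at least $1/2$. Convexity is used only to ensure that $x_t\in\mathcal D_t$.

**Choice of the anchor -** If the estimate gives every action a success probability of at most $1/2$, then every success is a surprise, and the baseline supplies successes at rate $p_t^\star/\rho_t$. Otherwise we anchor at an action that is predicted to succeed. Every failure is then a surprise, and the probability of failure bounds the regret.

## 3 Regret Analysis

We now state the main guarantee. It holds simultaneously for all values of $\rho$, and it allows the baseline to be poor in some rounds.

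**Theorem 3.1 (Regret of Algorithm 1).** *Under Assumptions 1–3, with probability at least $1-\delta$, for all $\rho\ge1$,*
$$R(T)\le5M\gamma\sqrt{\Gamma\sum_{t=1}^Tv_t^\star}\;+\;900\,\rho M^2\gamma^2\Gamma\;+\sum_{t:\,\rho_t>\rho}p_t^\star .$$
*In particular, for the logistic link with $v_t^\star\le\nu$ and $\rho_t\le\rho$ in all rounds, Shrunk-UCB has regret $\mathcal O(\Gamma\sqrt{\nu T}+\rho\Gamma^2)$ and Shrunk-TS has regret $\widetilde{\mathcal O}(d^{3/2}\sqrt{\nu T}+\rho d^3)$.*

The full proof is in Appendix D. It starts from the decomposition
$$R(T)=\underbrace{\sum_{t\text{ narrow}}(p_t^\star-p_t)}_{\text{Term I}}+\underbrace{\sum_{t\text{ wide}}(p_t^\star-p_t)}_{\text{Term II}}.\tag{3}$$
In a narrow round, the played and optimal actions have comparable variances. Term I therefore gives the usual leading term. Term II is the burn-in, which earlier analyses control through $\kappa$.

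### 3.1 Proof sketch: Information despite saturation

Call round $t$ *good* if
$$\|\theta_\star-\hat\theta_t\|_{V_t}\le\beta,\qquad\|\tilde\theta_t-\hat\theta_t\|_{V_t}\le\gamma-\beta,\qquad y_t^\top\tilde\theta_t\ge x_t^{\star\top}\theta_\star .\tag{4}$$
Whether a round is good, and whether it is wide, are both determined by $\mathcal G_t$.

**Lemma 3.2 (Information despite saturation).** *In every good wide round, $p_t^\star-p_t\le56\,\rho_tI_t$.*

The central computation is the following. For $\theta\in\{\theta_\star,\hat\theta_t\}$, condition (4) gives $\|\theta-\tilde\theta_t\|_{V_t}\le\gamma$. Hence
$$(x_t-b_t)^\top\theta\ \ge\ \alpha_t(y_t-b_t)^\top\tilde\theta_t-\frac{\alpha_tw_t(y_t-b_t)}{M}\ \ge\ -\frac1M .\tag{5}$$
The first term in the middle is nonnegative because $y_t$ maximizes $x^\top\tilde\theta_t$ over $\mathcal D_t$. In the second term, $\alpha_t$ cancels the width. So $x_t$ retains a constant fraction of both the true and the predicted success probability of its anchor. Appendix C completes the argument for the two kinds of anchor.

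## 4 Lower Bounds and Comparison to State of the Art

We first show that Theorem 3.1 is tight. We then identify the burn-in when no baseline is supplied, and finally compare with the usual optimistic algorithms. The proofs are in Appendix E.

### 4.1 The effect of the baseline on regret

**Theorem 4.1.** *There is a universal constant $c>0$ with the following property. Consider the logistic link, and let $\rho\ge2$, $0<\nu\le1/4$, $d\ge400\log(\rho/\nu)$ and $S\ge16\log(\rho/\nu)$. For every learner and every $T$, there is an instance with a fixed convex action set and a fixed baseline action such that $\|\theta_\star\|\le S$, $\rho_t\le\rho$, $v_t^\star\le\nu$, and*
$$\mathbb E R(T)\ge c\min\big\{T,\ d\sqrt{\nu T}+\rho d^2\big\}.$$

In this range of parameters, Shrunk-UCB is thus minimax optimal up to logarithmic factors at every horizon.

### 4.2 The cost of a first success

Let $\mathfrak D$ be any family of action sets satisfying Assumption 3, and let $\Theta$ be any set of parameters of norm at most $S$. Let $R^*(T)$ be the minimax expected regret over $\theta_\star\in\Theta$ and over sequences of action sets from $\mathfrak D$. The learner knows $\mathfrak D$ and $\Theta$ and is given no baseline. Write
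$$p^\star(\mathcal D,\theta)=\max_{x\in\mathcal D}\mu(x^\top\theta),\qquad p(\pi,\theta)=\mathbb E_{x\sim\pi}\,\mu(x^\top\theta),$$
and let $\nu$ be the supremum of $p^\star(1-p^\star)$ over $\mathfrak D\times\Theta$. Define
$$H_T=\sup_{\mathcal D\in\mathfrak D}\ \inf_{\pi\text{ on }\mathcal D}\ \sup_{\theta\in\Theta}\ p^\star(\mathcal D,\theta)\,\min\Big\{T,\frac1{p(\pi,\theta)}\Big\}.$$
Here $1/p(\pi,\theta)$ is the mean waiting time for one success under $\pi$. So $H_T$ is the reward that the optimal action would collect during the wait, for the best sampling distribution.

**Theorem 4.2.** *Under Assumption 1, for all such $\mathfrak D$ and $\Theta$,*
$$\frac{H_T}{16\log(eT)}-\frac12\ \le\ R^*(T)\ \le\ \widetilde{\mathcal O}\Big(Md\sqrt{\nu T}+M^2d^2(1+H_T)\Big).$$

On convex sets, then, an exponential burn-in can arise only because a single success is exponentially hard to obtain. For the logistic link, $H_T\le2$ if all the sets contain the origin. For polytopes with at most $K$ vertices, $H_T\le K$. The cone in Appendix E.1 has $H_T\le\rho$ and burn-in of order $\rho d^2$, so the factor $d^2$ cannot be improved in general.

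### 4.3 Comparison to UCB and TS without shrinking

The usual UCB and TS rules maximize a convex function of the action. With ties broken accordingly, they play only extreme points.

**Proposition 4.3.** *Consider the logistic link with $d\ge3$ and $S\ge8$. There is a fixed convex action set containing the origin on which every learner that plays only extreme points has, for some $\|\theta_\star\|\le S$,*
$$\mathbb ER(T)\ge\frac14\min\Big\{T,\ \Big\lfloor\tfrac1{16}\,e^{\min\{(d-1)/32,\ S/8\}}\Big\rfloor\Big\}.$$

On the same instances, Shrunk-UCB has burn-in $\widetilde{\mathcal O}(d^2)$. Our improvement over (1) therefore cannot be obtained by analyzing those rules more carefully. The proposition also shows that convexity cannot simply be dropped from Theorem 4.2. The extreme points of the set form an action set with $H_T\le2$ on which all learners obey this lower bound.

## 5 Conclusion

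We studied generalized linear bandits with binary rewards and convex action sets. Shrinking uncertain actions toward an anchor replaces $\kappa$, which is determined by the least informative action, with the ratio $\rho$ of any available baseline. For the logistic link the resulting bound is minimax optimal up to logarithms, and in general it ties the burn-in to the cost of a first success. It remains to close the factor $d^2$ in Theorem 4.2 for individual action sets, to attain the optimal powers of $d$ using only linear optimization, and to handle multinomial outcomes.

## A Useful Results

**Proposition A.1.** *Under Assumption 1, the following hold.*

*(i) For all $z,z'$, we have $|\mu(z')-\mu(z)|\ge v(z)\dfrac{|z'-z|}{1+|z'-z|}$.*

*(ii) If $z'\ge z-1/M$, then $\mu(z')\ge\mu(z)/e$. If also $\mu(z)\ge1/2$, then $\mu(z')\ge1/(1+e)$.*

*(iii) If $0\le z'-z\le a/M$ with $a\le1/2$, then $\mu(z')-\mu(z)\le\frac54a\sqrt{v(z)v(z')}$.*

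*Proof.* We have $\mu=\sigma\circ\psi$ and $v=\sigma'\circ\psi$. Put $h=|\psi(z')-\psi(z)|$.

Since $|\sigma''|\le\sigma'$, we have $\sigma'(s+u)\ge\sigma'(s)e^{-|u|}$. Integrating gives
$$|\mu(z')-\mu(z)|\ge v(z)(1-e^{-h})\ge v(z)\frac h{1+h}.$$
As $h\ge|z'-z|$, this proves (i).

For (ii), use $\psi(z')\ge\psi(z)-1$, together with $\sigma(s-1)\ge\sigma(s)/e$ and $\sigma(-1)=1/(1+e)$.

For (iii), the formulas $\sigma(s)=\frac12+\frac12\tanh(s/2)$ and $\sigma'(s)=(2\cosh(s/2))^{-2}$ give
$$\mu(z')-\mu(z)=2\sinh(h/2)\sqrt{v(z)v(z')}.$$
Finally, $h\le a\le1/2$ implies $2\sinh(h/2)\le\frac54a$. ∎

We use three standard probability bounds:

- A nonnegative supermartingale started at one ever exceeds $1/\delta$ with probability at most $\delta$ (Ville's inequality).
- If $\eta\sim\mathcal N(0,I_d)$, then $\mathbb P(\|\eta\|>\sqrt d+s)\le e^{-s^2/2}$ for $s\ge0$.
- If $\phi$ is uniform on the unit sphere of $\mathbb R^n$, $n\ge2$, and $\|u\|=1$, then $\mathbb P(u^\top\phi\ge s)\le e^{-ns^2/2}$ for $s\ge0$.

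The lower bound also needs the Bakry–Émery criterion and the Herbst argument.

**Proposition A.2** (Bakry et al., 2014, Chapter 5). *Let $P$ have density proportional to $\exp(-n\|\phi\|^2/2-U(\phi))$, with $U$ smooth and convex, and let $m$ be its mean. For smooth positive $f$ and every vector $a$,*
$$\mathrm{Ent}_P(f):=\mathbb E_P\Big[f\log\frac f{\mathbb E_Pf}\Big]\le\frac1{2n}\mathbb E_P\frac{\|\nabla f\|^2}f,\qquad\mathbb E_Pe^{a^\top(\phi-m)}\le e^{\|a\|^2/(2n)}.$$

If $Q$ has mean $m'$, the second inequality and the variational formula for relative entropy give $a^\top(m'-m)\le\mathrm{KL}(Q\|P)+\|a\|^2/(2n)$. Taking $a=n(m'-m)$ yields
$$\|m'-m\|^2\le\frac2n\mathrm{KL}(Q\|P).\tag{6}$$

## B Confidence Regions

This appendix proves Theorem 2.1. Write
$$e_t=\theta_\star-\hat\theta_t,\qquad\omega_t=\beta\|x_t\|_{V_t^{-1}},\qquad a_t=\|g_t\|_{V_t^{-1}}^2,\qquad\Lambda=d\log(1+S^2T).$$
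By (2), $\|g_t\|\le1$ and $a_t\le\beta^{-2}\le1$. We have $\det V_{t+1}=(1+a_t)\det V_t$ and $V_{T+1}\preceq(S^{-2}+T)I$, so $\sum_t\log(1+a_t)\le\Lambda$. Moreover,
$$\|g_t\|^2_{V_{t+1}^{-1}}=\frac{a_t}{1+a_t}\le\log(1+a_t),\qquad a_t\le2\log(1+a_t).$$
Therefore
$$\sum_{t=1}^T\|g_t\|_{V_{t+1}^{-1}}^2\le\Lambda,\qquad\sum_{t=1}^Ta_t\le2\Lambda.\tag{7}$$

*Proof of (a).* Let $D_t=g_t^\top e_t$. Since $e_{t+1}=e_t-2V_{t+1}^{-1}g_t$,
$$\|e_{t+1}\|_{V_{t+1}}^2=\|e_t\|_{V_t}^2+D_t^2-4D_t+4\|g_t\|_{V_{t+1}^{-1}}^2.\tag{8}$$
Let $\tau$ be the first $t$ with $\|e_t\|_{V_t}>\beta$. On the $\mathcal F_t$-measurable event $\{t<\tau\}$ we have $|x_t^\top e_t|\le\omega_t$, and so
$$u_t:=\frac{|x_t^\top e_t|}{1+\omega_t}\le\frac{|x_t^\top e_t|}{1+|x_t^\top e_t|}\le1 .$$
In particular $|D_t|\le1$. Proposition A.1(i) gives $u_tp_t(1-p_t)\le|p_t-\hat p_t|$. The signs of $p_t-\hat p_t$ and $x_t^\top e_t$ agree, so
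$$\mathbb E[D_t\mid\mathcal F_t]=u_t|p_t-\hat p_t|,$$
$$\mathbb E[D_t^2\mid\mathcal F_t]=u_t^2\big(p_t(1-p_t)+(p_t-\hat p_t)^2\big)\le2\,\mathbb E[D_t\mid\mathcal F_t].$$

Put $Y_t=(D_t^2-4D_t)\mathbf 1\{t<\tau\}$. On $\{t<\tau\}$, we have $\mathbb E[Y_t\mid\mathcal F_t]\le-\mathbb E[D_t^2\mid\mathcal F_t]$ and $Y_t^2\le25D_t^2$. Using $e^y\le1+y+y^2$ for $y\le1$, we get $\mathbb E[e^{Y_t/25}\mid\mathcal F_t]\le1$. By Ville's inequality, with probability at least $1-\delta/4$, all partial sums of the $Y_t$ are at most $25\log(4/\delta)$.

Suppose that this event holds and $\tau\le T$. Sum (8) over $t<\tau$, and use $\|e_1\|_{V_1}\le1$ and (7). This gives
$$\|e_\tau\|_{V_\tau}^2\le1+25\log(4/\delta)+4\Lambda\le25\Gamma=\beta^2,$$
which contradicts the definition of $\tau$. ∎

*Proof of (b).* Let
$$Z_t=\beta^2a_t=(r_t-\hat p_t)^2\Big(\frac{\omega_t}{1+\omega_t}\Big)^2\in[0,1].$$
We have $\omega_t/(1+\omega_t)\ge\frac12\min\{1,\omega_t\}$. Also $w_t(x_t)=(M\gamma/\beta)\omega_t$ with $M\gamma/\beta\ge1$. Hence
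$$I_t\le4(M\gamma/\beta)^2\,\mathbb E[Z_t\mid\mathcal G_t].$$
Since $e^{-z}\le1-z/2$ on $[0,1]$, the process $\exp\big(\sum_{s\le t}(\frac12\mathbb E[Z_s\mid\mathcal G_s]-Z_s)\big)$ is a supermartingale. By Ville's inequality and (7), with probability at least $1-\delta/4$,
$$\sum_{t=1}^T\mathbb E[Z_t\mid\mathcal G_t]\le4\beta^2\Lambda+2\log(4/\delta)\le4\beta^2\Gamma .$$
The last two displays prove (b). ∎

## C Formal proof of Lemma 3.2

Condition on $\mathcal G_t$, and suppose that round $t$ is good and wide.

We first check that $w_t(x_t)\ge1/2$ for every possible anchor. If $\alpha_t=0$, then $x_t=b_t$ and $w_t(b_t)\ge1/2$. If $\alpha_t=1$, then $x_t=y_t$, whose width exceeds $1/2$. Otherwise $w_t(x_t-b_t)=1$ and $w_t(b_t)<1/2$, and the triangle inequality applies. Consequently,
$$I_t\ge\frac14\,\mathbb E\big[p_t(1-\hat p_t)^2+(1-p_t)\hat p_t^2\,\big|\,\mathcal G_t\big].\tag{9}$$
Inequality (5) also holds for every possible anchor, because $\alpha_tw_t(y_t-b_t)\le1$ in all cases.

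**Case 1: $\mu(\hat x_t^\top\hat\theta_t)\le1/2$.** Here $b_t\sim\pi_t$, and $\hat p_t\le1/2$ because $x_t\in\mathcal D_t$. By (5) with $\theta=\theta_\star$ and Proposition A.1(ii), $p_t\ge\mu(b_t^\top\theta_\star)/e$. The first summand in (9) gives
$$I_t\ge\frac1{16e}\,\mathbb E_{b\sim\pi_t}\,\mu(b^\top\theta_\star)=\frac{p_t^\star}{16e\,\rho_t}.$$
Thus $p_t^\star-p_t\le16e\,\rho_tI_t\le56\rho_tI_t$.

**Case 2: $\mu(\hat x_t^\top\hat\theta_t)>1/2$.** Here $b_t=\hat x_t$, so $x_t$ is $\mathcal G_t$-measurable. By (5) with $\theta=\hat\theta_t$ and Proposition A.1(ii), $\hat p_t\ge1/(1+e)$. The second summand in (9) gives
$$p_t^\star-p_t\le1-p_t\le4(1+e)^2I_t\le56\rho_tI_t .$$
This completes the proof. ∎

## D Proof of Theorem 3.1

We first show that, with probability at least $1-\delta$, the conclusions of Theorem 2.1 hold and all rounds are good. For Shrunk-UCB, Theorem 2.1(a) gives $\theta_\star\in\mathcal P_t$, and (4) follows.

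For Shrunk-TS, a union bound over the $JT$ Gaussian vectors shows that the second condition in (4) holds in all rounds with probability at least $1-\delta/4$. For the third condition, let $\xi_t$ be a unit vector in the direction of $V_t^{-1/2}x_t^\star$, chosen arbitrarily if $x_t^\star=0$. Under the first condition, the $j$-th candidate $\theta$ satisfies
$$x_t^{\star\top}(\theta-\theta_\star)\ge\beta\|x_t^\star\|_{V_t^{-1}}\big(\xi_t^\top\eta_{t,j}-1\big).$$
A standard Gaussian exceeds one with probability more than $1/7$. So the probability that $\xi_t^\top\eta_{t,j}<1$ for all $j$ is at most $e^{-J/7}\le\delta/(4T)$. Otherwise some candidate has $x_t^{\star\top}\theta\ge x_t^{\star\top}\theta_\star$, and the third condition follows from the choice of $(y_t,\tilde\theta_t)$. A union bound proves the claim, and we work on this event from now on.

### D.1 Bounding Term I

In a narrow round, $x_t=y_t$ is $\mathcal G_t$-measurable and $w_t(x_t)\le1/2$. Hence $I_t\ge p_t(1-p_t)\,w_t(x_t)^2$. By (4),
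$$0\le x_t^{\star\top}\theta_\star-x_t^\top\theta_\star\le x_t^\top(\tilde\theta_t-\theta_\star)\le w_t(x_t)/M .$$
Proposition A.1(iii) now gives $p_t^\star-p_t\le\frac54\sqrt{v_t^\star I_t}$. By Cauchy–Schwarz and Theorem 2.1(b),
$$\text{Term I}\le\frac54\sqrt{\sum_tv_t^\star}\,\sqrt{16M^2\gamma^2\Gamma}=5M\gamma\sqrt{\Gamma\sum_tv_t^\star}.$$

### D.2 Bounding Term II

Fix $\rho\ge1$. Apply Lemma 3.2 to the wide rounds with $\rho_t\le\rho$, and bound the regret of each other wide round by $p_t^\star$. Theorem 2.1(b) gives
$$\text{Term II}\le56\rho\cdot16M^2\gamma^2\Gamma+\sum_{t:\,\rho_t>\rho}p_t^\star .$$

### D.3 Overall Regret Bound

Substituting both bounds into (3) proves the stated inequality. The two special cases follow from $\gamma=10\sqrt\Gamma$ for Shrunk-UCB and $\gamma=\widetilde{\mathcal O}(d)$ for Shrunk-TS. ∎

## E Proofs for Section 4

The regret of each round is nonnegative. A lower bound for the first $N\le T$ rounds is therefore a lower bound for all $T$ rounds.

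### E.1 Proof of Theorem 4.1

We use one family of instances for each term.

**The burn-in term.** Let $n=d-2$, $A=4\log(\rho/\nu)$ and $z_0=-\log(\rho-1)$, so that $\sigma(z_0)=1/\rho$. The action set is the cone
$$\mathcal D=\big\{(1,s,u)/\sqrt3:\ u\in\mathbb R^n,\ \|u\|\le s\le1\big\},$$
and the baseline is its apex, where $s=0$. For $\phi\in\mathbb R^n$, let $\theta_\phi=\sqrt3\,(z_0,-A/2,A\phi)$. The success probability of the action indexed by $(s,u)$ is
$$q(\phi)=\sigma\big(z_0+A(u^\top\phi-s/2)\big).$$

Call $\phi$ *admissible* if $3/4\le\|\phi\|\le2$. For such $\phi$ we have $\|\theta_\phi\|\le4A\le S$ and $\rho_t\le\rho$. The optimal log-odds are at least $z_0+A/4\ge\log(1/\nu)$, so $v_t^\star\le\nu$ and $p_t^\star\ge4/5$.

The hypotheses give $\rho/\nu\ge8$ and $n\ge384\log(\rho/\nu)\ge798$. They also give $A^2\le4(\rho/\nu)^2$ and $\rho\le\frac14(\rho/\nu)$. Hence
$$e^{-n/128}\le(\nu/\rho)^3\le\min\Big\{\frac1{512},\ \frac1{\rho A^2}\Big\}.\tag{10}$$

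Draw $\phi\sim\mathcal N(0,I_n/n)$. Then $\|\phi\|^2$ has mean one and variance $2/n$. By Chebyshev's inequality, $\phi$ is admissible with probability at least $0.98$.

Condition on the learner's random seed. Let $P_t$ be the posterior law of $\phi$ before round $t$, and let $m_t$ be its mean. Then $(m_t)$ is a martingale with $m_1=0$. The logistic likelihood is log-concave, so Proposition A.2 applies to every $P_t$.

Let $(s,u)$ index the action of round $t$. The conditional expectation of $\mathrm{KL}(P_{t+1}\|P_t)$ equals $\mathrm{Ent}_{P_t}(q)+\mathrm{Ent}_{P_t}(1-q)$. Since $\nabla q=Aq(1-q)u$, Proposition A.2 and (6) give
$$\mathbb E\big[\|m_{t+1}-m_t\|^2\,\big|\,\text{past}\big]\le\frac{A^2\|u\|^2}{n^2}\,\mathbb E_{P_t}[q(1-q)]\le\frac{A^2s^2}{n^2}\,\mathbb E_{P_t}q .\tag{11}$$

Suppose that $\|m_t\|\le1/8$. By the sub-Gaussian bound in Proposition A.2, $u^\top\phi\le s/4$ outside an event of $P_t$-probability at most $e^{-n/128}$. When $u^\top\phi\le s/4$,
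$$q(\phi)\le\min\Big\{\frac1\rho,\ \frac2\rho e^{-As/4}\Big\}.$$
Using (10) and $\sup_{a\ge0}a^2e^{-a/4}<9$, we obtain
$$\mathbb E_{P_t}q\le\frac12+\frac1{512},\qquad A^2s^2\,\mathbb E_{P_t}q\le\frac{19}\rho .\tag{12}$$

Let $\tau$ be the first $t$ with $\|m_t\|>1/8$, and put $N=\min\{T,\lfloor\rho n^2/20000\rfloor\}$. By (11), (12) and the orthogonality of martingale increments,
$$\mathbb P(\tau\le N)\le64\,\mathbb E\|m_{\min\{\tau,N\}}\|^2\le\frac{64\cdot19\,N}{\rho n^2}\le\frac1{16}.$$
So the expected reward in each of the first $N$ rounds is at most $\frac1{16}+\frac12+\frac1{512}<0.57$. It follows that
$$\mathbb E\big[R(N)\,\mathbf 1\{\phi\text{ admissible}\}\big]\ge N\big(0.98\cdot\tfrac45-0.57\big)\ge N/5 .$$
Some admissible $\phi$ therefore has expected regret at least $N/5$. Since $\rho n^2/20000\ge1$, this is of order $\min\{T,\rho d^2\}$.

**The leading term.** We use the standard hypercube argument. Now let $n=d-1$, $z_0=\log(1/\nu)+\frac12$ and $\varepsilon=\frac12\min\{1,n/\sqrt{\nu T}\}$. The actions and parameters are
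$$\frac{(1,\,u/\sqrt n)}{\sqrt2},\quad u\in[-1,1]^n,\qquad\text{and}\qquad\sqrt2\,\Big(z_0,\frac{\varepsilon\zeta}{\sqrt n}\Big),\quad\zeta\in\{\pm1\}^n .$$
These parameters have norm at most $S$. The log-odds $z_0+\varepsilon\zeta^\top u/n$ lie in $[z_0-\frac12,z_0+\frac12]$. On this interval, $\nu/11\le\sigma'\le\nu$ and $\sigma\ge1/2$. Thus $v_t^\star\le\nu$, and the baseline $u=0$ has $\rho_t\le2$.

Flipping $\zeta_i$ changes the log-odds by at most $2\varepsilon/n$. The relative entropy between the two laws of the interaction is therefore at most $T\frac\nu2(2\varepsilon/n)^2\le\frac12$. By Pinsker's inequality, their total variation distance is at most $1/2$. Hence, for uniform $\zeta$, we have $\mathbb P(\zeta_iu_{t,i}\le0)\ge1/4$ for all $t$ and $i$.

The regret of round $t$ is at least $\frac\nu{11}\cdot\frac\varepsilon n\sum_i\mathbf 1\{\zeta_iu_{t,i}\le0\}$. So some $\zeta$ has
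$$\mathbb ER(T)\ge\frac{\nu\varepsilon T}{44}=\frac1{88}\min\{\nu T,\ n\sqrt{\nu T}\}.$$

**Combining the two.** If $\nu T\le d^2$, then $d\sqrt{\nu T}\le\rho d^2$ and the first family suffices. Otherwise the second family gives order $d\sqrt{\nu T}$, and we use whichever family gives the larger bound. ∎

### E.2 Proof of Theorem 4.2

**Upper bound.** Let $\rho=H_T+1$. In round $t$, choose $\pi_t$ such that
$$p^\star(\mathcal D_t,\theta)\min\{T,1/p(\pi_t,\theta)\}\le\rho\qquad\text{for all }\theta\in\Theta .$$
Then $\rho_t>\rho$ implies $p_t^\star\le\rho/T$. The last sum in Theorem 3.1 is therefore at most $\rho$. Run Shrunk-UCB with $\delta=1/T$. The failure event adds at most one to the expected regret.

**Lower bound.** Take a learner whose expected regret is at most $R$ on every instance. Fix $\mathcal D\in\mathfrak D$ and present it in all rounds. Let $\bar x_1,\dots,\bar x_T$ be the actions that the learner takes when all rewards are zero. They depend on her random seed but not on $\theta$. With $h=\sum_{t\le T}1/t\le\log(eT)$, define
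$$\pi=\frac1h\sum_{t=1}^T\frac1t\,\mathrm{Law}(\bar x_t).$$

Fix $\theta\in\Theta$. Write $p^\star=p^\star(\mathcal D,\theta)$ and $N=\lceil(4R+1)/p^\star\rceil$. If $N>T$, then $p^\star T<4R+1$.

Suppose instead that $N\le T$, and put $W=\sum_{t\le N}\mu(\bar x_t^\top\theta)$. Given the seed, the first $N$ rewards are all zero with probability at least $1-W$. In that case $R(N)=Np^\star-W$. If $\mathbb EW\le1/4$, then $W\le1/2$ with probability at least $1/2$. This would give
$$R\ge\tfrac14\big(Np^\star-\tfrac12\big)\ge R+\tfrac18,$$
which is impossible. Hence $\mathbb EW>1/4$, and $p(\pi,\theta)\ge\mathbb EW/(Nh)>1/(4Nh)$. It follows that
$$\frac{p^\star}{p(\pi,\theta)}\le4hNp^\star\le4h(4R+2).$$

In both cases, $p^\star\min\{T,1/p(\pi,\theta)\}\le16h(R+\frac12)$. Since $\theta$ and $\mathcal D$ were arbitrary, $H_T\le16\log(eT)(R+\frac12)$. ∎

### E.3 Proof of Proposition 4.3

Let $n=d-1$ and
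$$\mathcal D=\{(s,u)/\sqrt2:\ u\in\mathbb R^n,\ \|u\|\le s\le1\}.$$
Its extreme points are the origin and the *rim*, where $s=\|u\|=1$. Let $\theta_\star=(S/\sqrt2)(-1/2,\phi)$, with $\phi$ uniform on the unit sphere. Then $\|\theta_\star\|\le S$, the log-odds are $\frac S2(u^\top\phi-s/2)$, and the optimal success probability is $\sigma(S/4)\ge7/8$.

The reward of the origin is a fair coin, independent of $\phi$. For a fixed rim action, split according to whether $u^\top\phi\ge1/4$. Its success probability, averaged over $\phi$, is at most
$$\varepsilon:=e^{-n/32}+e^{-S/8}.$$

Consider an auxiliary run with the same seed and the same coins at the origin, in which every rim action fails. Its actions are independent of $\phi$, and it agrees with the real run until the first success on the rim. By a union bound, such a success occurs within $N$ rounds with probability at most $N\varepsilon$.

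Let $N$ be the minimum in the statement, so that $N\varepsilon\le1/8$. Over the first $N$ rounds, the expected reward is at most $N/2$ from the origin and at most $N/8$ from the rim. The average regret is therefore at least $7N/8-5N/8=N/4$, and some $\phi$ has at least this expected regret. ∎
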